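# Slow Feature Analysis of Translating Gaussian Power-Law Images in a Circular Aperture: An Efimov Effect for Complex Cells

Claude

*Autonomous unpublished manuscript*

**We ask how many quadratic functions of a finite image patch vary more slowly than the best windowed energy model of a complex cell does in the limit of fine spatial scales. We answer this for gaussian images of unlimited resolution with power spectrum $|\mathbf k|^{-\alpha}$, $0\le\alpha<3$, that translate isotropically behind a circular aperture, and for functions that ignore the mean luminance. The limiting $\Delta$-value of the energy model is the lowest Dirichlet eigenvalue $\lambda$ of the aperture, independent of $\alpha$. The number of slower features is finite for $\alpha<\alpha_0=2\Gamma(3/4)^2/\Gamma(1/4)^2\approx0.228$ and infinite for $\alpha>\alpha_0$. An infinite family of orientation-dependent features appears above a second critical exponent, $9\alpha_0\approx2.056$. The number of $\Delta$-values below $\lambda-\epsilon$ grows like $\ln(1/\epsilon)$, as in the Efimov effect of quantum mechanics, and we determine the prefactor exactly.**

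## 1 Introduction

Complex cells in primary visual cortex respond to a grating almost regardless of its phase. The energy model attributes this to a sum of squared filter outputs (Adelson & Bergen, 1985), and the slowness principle offers a reason why such sums should be learned. When slow feature analysis (SFA; Wiskott & Sejnowski, 2002) is applied to quadratic functions of moving image patches, it produces units that resemble complex cells (Berkes & Wiskott, 2005).

Sprekeler and Wiskott (2011) explained these simulations with a theory for infinitely large images. There the optimal functions depend only on the transformations, provided the image statistics are invariant under them. Every weighted sum over the power spectrum is perfectly slow under translation, so rotation and zoom are needed to select among these sums. For finite patches, the authors proposed, without proof, that the kernels vanish on the boundary. Power spectrum features are also optimal in the recent theory of contrastive learning by Torralba and Weiss (2026), who model cropping by cyclic shifts, with or without added noise. Neither analysis treats a real edge, across which new image content arrives.

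With such an edge, no function is perfectly slow. The natural candidate is a translation-invariant kernel of very short range, multiplied by the best window. Can SFA do better than this candidate, and does the answer depend on the images? To our knowledge, this question has not been posed before.

We answer it for a circular aperture, isotropic translation, functions that ignore the mean luminance, and gaussian images with spectrum $|\mathbf k|^{-\alpha}$, $0\le\alpha<3$. This range contains the value $\alpha\approx2$ of natural scenes (Ruderman & Bialek, 1994). The slowness of the candidate does not depend on $\alpha$, but the set of functions that outperform it changes abruptly at two exponents. Above $\alpha\approx0.228$ it contains infinitely many rotation-invariant features, and above $\alpha\approx2.056$ also infinitely many orientation-dependent ones. Both families obey the logarithmic counting law known from three-body bound states (Efimov, 1970; Sobolev, 1993).

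Section 2 recalls SFA. Section 3 derives an exact decomposition of the slowness objective in the aperture, and section 4 uses it to count the slow features. The longer estimates are proved in the appendix.

## 2 Slow Feature Analysis

SFA selects from a function space a sequence of functions whose outputs $y_j(t)$ have zero mean and unit variance. Each function minimizes
$$\Delta(y_j)=\langle\dot y_j^2\rangle\tag{2.1}$$
among those whose output is uncorrelated with all earlier outputs. With the covariance as scalar product, $\Delta$ is the Rayleigh quotient of a self-adjoint operator $\mathcal D$. By the min-max principle, SFA first returns the eigenfunctions below the essential spectrum of $\mathcal D$, in the order of their eigenvalues.

## 3 Theory

### 3.1 Assumptions and Notation

*3.1.1 Input Data.* Throughout, $0\le\alpha<3$ and $s=\alpha/2$. Fourier transforms are unitary. The image $x$ is a centered generalized gaussian field on $\mathbb R^2$ with
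$$\Big\langle\Big(\int g\,x\,d^2r\Big)^2\Big\rangle=\int|\hat g(\mathbf k)|^2\,|\mathbf k|^{-\alpha}\,d^2k\tag{3.1}$$
for all compactly supported $g\in L^2$ with $\int g=0$. It translates with a velocity that is independent of the image and whose matrix of second moments is the identity. The aperture is the unit disc $D$. We use polar coordinates $(r,\theta)$ for positions and $(k,\varphi)$ for frequencies.

*3.1.2 Function Space.* Let $\mathcal H\subset L^2(\mathbb R^2)$ be the closure of the whitened filters $k^{-s}\hat g$, where $g\in L^2(D)$ and $\int g=0$. The quadratic functions are the mean-square limits of linear combinations of centered products of two filter outputs. By Wick's formula, they correspond to the symmetric elements $\psi$ of $\mathcal H\otimes\mathcal H$. A kernel $g(\mathbf r_1,\mathbf r_2)$ corresponds to $\psi=(k_1k_2)^{-s}\hat g$ and has output variance $2\|\psi\|^2$.

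The generator of translations acts as multiplication by $i\mathbf K$, where $\mathbf K=\mathbf k_1+\mathbf k_2$. Hence
$$\Delta(\psi)=E(\psi)/\|\psi\|^2,\qquad E(\psi)=\big\||\mathbf K|\psi\big\|^2.\tag{3.2}$$
We take $\mathcal D$ to be the operator of the closed form $E$, whose domain consists of all $\psi$ with $E(\psi)<\infty$. Linear functions decouple from quadratic ones and have $\Delta=\|k\psi\|^2/\|\psi\|^2$. We allow complex kernels, which changes no multiplicities.

*3.1.3 Harmonics.* A kernel has *harmonic* $m\in\mathbb Z$ if rotating both arguments by an angle $\vartheta$ multiplies it by $e^{im\vartheta}$. The operator $\mathcal D$ preserves each harmonic, and the harmonics $\pm m$ have the same spectrum.

We write $\mathbf R=(\mathbf r_1+\mathbf r_2)/2$, $\mathbf u=\mathbf r_1-\mathbf r_2$, and $\mathbf e_i=\mathbf r_i/r_i$. For functions of two points, $r$ means $\max(r_1,r_2)$. With $j_{\nu,n}$ the $n$th positive zero of the Bessel function $J_\nu$, the lowest Dirichlet eigenvalue of $D$ and its eigenfunction are
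$$\lambda=j_{0,1}^2,\qquad\phi(r)=J_0(\sqrt\lambda\,r).$$

### 3.2 Linear Functions

Whitening spreads a filter beyond the aperture. The support can be restored with the Hankel transforms $\mathsf H_\nu f(k)=\int_0^\infty J_\nu(kr)f(r)\,r\,dr$. Let $d_\ell=|\ell|$ for $\ell\ne0$ and $d_0=2$, and define a unitary map by
$$\mathcal U\big[f(r)e^{i\ell\theta}\big]=(-i)^{d_\ell}(\mathsf H_{\nu_\ell}f)(k)\,e^{i\ell\varphi},\qquad\nu_\ell=d_\ell-s.\tag{3.3}$$
These orders are known from Malyarenko's (2008) expansion of fractional Brownian motion in a ball. All of them exceed $-1/2$, and
$$tJ_\nu(t)^2\le C_\nu\quad(\nu>-\tfrac12),\qquad\sum_\ell J_{\nu_\ell}(t)^2\le C(1+1/t).\tag{3.4}$$
The second bound follows from the first and from $J_\nu^2+2\sum_{n\ge1}J_{\nu+n}^2=2\nu\int_0^tJ_\nu(t')^2\,dt'/t'\le1$ for $\nu>0$.

**Theorem 1.** *$\mathcal H=\mathcal U L^2(D)$. The linear slow features are $\mathcal U[J_{\nu_\ell}(j_{\nu_\ell,n}r)e^{i\ell\theta}1_D]$, with $\Delta$-values $j_{\nu_\ell,n}^2$.*

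**Proof.** Consider the filters $r^{|\ell|}(1-r^2)^ne^{i\ell\theta}1_D$ for $\ell\ne0$ and $\nabla^2(1-r^2)_+^{n+2}$ for $\ell=0$, with $n\ge0$. They span the polynomials of zero mean on $D$, which suffice because equation 3.1 is bounded by $C\|g\|^2$. Sonine's integral states that
$$\mathsf H_\nu[r^\nu(1-r^2)_+^\mu]=2^\mu\Gamma(\mu+1)k^{-\mu-1}J_{\nu+\mu+1}(k).$$
The whitened filters are therefore nonzero multiples of $\mathcal U[r^{\nu_\ell}(1-r^2)^{n+s}e^{i\ell\theta}1_D]$. The functions in brackets span a dense subspace of $L^2(D)$.

If $j$ is a zero of $J_\nu$, Lommel's integral gives $(k^2-j^2)\mathsf H_\nu[J_\nu(jr)1_{r<1}]=cJ_\nu(k)$. Let $f$ be supported in $[0,1]$, with $(1+k)\mathsf H_\nu f\in L^2(k\,dk)$. Its inversion integral converges absolutely, so $f$ is continuous for $r>0$, and $\int J_\nu(k)\,\mathsf H_\nu f\,k\,dk=f(1)=0$. This is the weak eigenvalue equation. The eigenfunctions are complete because they form a Fourier–Bessel basis. ∎

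The smallest linear $\Delta$-value is $j_{1-s,1}^2$. It exceeds $\lambda$ for $\alpha<2$ and equals $\lambda$ for $\alpha=2$.

### 3.3 Generators of the Translations

We now represent $\psi$ by the symmetric function $f=(\mathcal U\otimes\mathcal U)^{-1}\psi$ on $D\times D$. In harmonic $m$,
$$f=\frac1{2\pi}\sum_\ell f_\ell(r_1,r_2)\,e^{i\ell\theta_1+i(m-\ell)\theta_2}.\tag{3.5}$$
We call the $f_\ell$ the *channels* of $f$. Their norms and integrals refer to the measure $r_1r_2\,dr_1dr_2$. Let $\mathcal C$ consist of the symmetric $f$ with finitely many nonzero channels, each equal to $r_1^{\nu_\ell}r_2^{\nu_{m-\ell}}$ times a Lipschitz function on $[0,1]^2$ that vanishes at $r=1$.

Neighboring orders differ by $\pm1$, and integration by parts gives $k\mathsf H_\nu f=\mp\mathsf H_{\nu\pm1}(f'\mp\nu f/r)$. Put $c_\ell=(\nu_{\ell+1}-\nu_\ell)\nu_\ell=\ell-b_\ell$, so that
$$b_\ell=s\ \ (\ell\ge1),\qquad b_0=2-s,\qquad b_{-1-\ell}=-b_\ell.\tag{3.6}$$
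Multiplication by $ike^{i\varphi}$ then becomes $\partial_r-c_\ell/r$, acting from index $\ell$ to $\ell+1$. Multiplication by $ike^{-i\varphi}$ becomes $\partial_r+(c_\ell+1)/r$, acting from $\ell+1$ to $\ell$. Closely related deformed derivatives are studied by Aoyama (2026).

With $\ell'=m-\ell-1$, the two generators $i(k_1e^{\pm i\varphi_1}+k_2e^{\pm i\varphi_2})$ thus have the components
$$\begin{aligned}F_\ell^+[f]&=\Big(\partial_1-\frac{c_\ell}{r_1}\Big)f_\ell+\Big(\partial_2-\frac{c_{\ell'}}{r_2}\Big)f_{\ell+1},\\F_\ell^-[f]&=\Big(\partial_1+\frac{c_\ell+1}{r_1}\Big)f_{\ell+1}+\Big(\partial_2+\frac{c_{\ell'}+1}{r_2}\Big)f_\ell,\end{aligned}\tag{3.7}$$
where $\partial_i=\partial/\partial r_i$. For $f\in\mathcal C$,
$$E=\tfrac12\sum_{\ell,\pm}\|F_\ell^\pm[f]\|^2.\tag{3.8}$$
If all $b_\ell$ were zero, this would be the ordinary integral of $|\nabla_{\mathbf R}f|^2$.

The space $\mathcal C$ is a form core. To see this, shrink the original kernel by a factor $t<1$ and mollify it radially in each argument on the scale $1-t$. As $t\to1$, the results converge in the norm $\|(1+|\mathbf K|)\psi\|$. Each result satisfies $(k_1+k_2)\psi\in L^2$, so its expansion in products of the eigenfunctions of theorem 1 also converges in that norm. The symmetric partial sums lie in $\mathcal C$.

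### 3.4 Reformulation of the Slowness Objective

A function has $\Delta<\lambda$ exactly if $Q(f):=E-\lambda\|f\|^2$ is negative. We apply the classical ground-state substitution, with the window evaluated at the outer of the two points. Let
$$\Phi=\phi(r),\qquad f=\Phi w,\qquad a=-\phi'/\phi,\qquad p=\phi|\phi'|/r,\qquad I=\int_0^1p\,dr.$$
Further, let $\beta_\ell=b_\ell-b_{\ell-1}$. Then $\beta_0=4-\alpha$, $\beta_{\pm1}=\alpha-2$, and all other $\beta_\ell$ vanish, so that $\sum_\ell\beta_\ell=\alpha$.

**Theorem 2.** *For $f\in\mathcal C$, we have $Q=S+T-W$, where*
$$S=\tfrac12\sum_{\ell,\pm}\|\Phi F_\ell^\pm[w]\|^2,\tag{3.9}$$
$$T=\int_0^1p\,r^3\sum_\ell|w_\ell-w_{\ell+1}|^2(r,r)\,dr=\int d^2u\;|\mathbf u|\int_{\mathbf R\perp\mathbf u,\ r<1}p(r)\,|w|^2\,dR,\tag{3.10}$$
$$W=\sum_\ell\int p(r)\big(\beta_\ell1_{r_1>r_2}+\beta_{m-\ell}1_{r_2>r_1}\big)|w_\ell|^2.\tag{3.11}$$

**Proof.** For real functions $a_1,a_2$ of $(r_1,r_2)$, put $\mathbf A=a_1\mathbf e_1+a_2\mathbf e_2$. We claim that
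$$\begin{aligned}&\tfrac12\sum_\ell\Big(\|F_\ell^++a_1f_\ell+a_2f_{\ell+1}\|^2+\|F_\ell^-+a_1f_{\ell+1}+a_2f_\ell\|^2\Big)\\&\quad=E+\int\big(|\mathbf A|^2-\nabla_{\mathbf R}\cdot\mathbf A\big)|f|^2+\sum_\ell\int\Big(\frac{\beta_\ell a_1}{r_1}+\frac{\beta_{m-\ell}a_2}{r_2}\Big)|f_\ell|^2.\end{aligned}\tag{3.12}$$
The cross terms that do not contain $b$ sum to $\int\mathbf A\cdot\nabla_{\mathbf R}|f|^2$, which we integrate by parts. In the remaining cross terms, the products of $f_\ell$ with $f_{\ell+1}$ cancel. This leaves
$$\sum_\ell\int\Big(\frac{b_\ell a_1}{r_1}-\frac{b_{\ell'}a_2}{r_2}\Big)\big(|f_\ell|^2-|f_{\ell+1}|^2\big),$$
and summation by parts gives the claim. We use only piecewise smooth $a_i$ with $0\le a_i\le a(r)$. No boundary terms arise, because $f=O(1-r)$ at the rim and $\nu_\ell>-1/2$ at the center.

Now choose $a_1=a(r_1)1_{r_1>r_2}$ and $a_2=a(r_2)1_{r_2>r_1}$. The left-hand side becomes $S$, and the last sum becomes $W$. Since $a'+a/r-a^2=\lambda$,
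$$\nabla_{\mathbf R}\cdot\mathbf A-|\mathbf A|^2=\lambda+a(r)\,|\mathbf e_1-\mathbf e_2|^2\,\delta(r_1-r_2).$$
The surface term, written in channels, is the first expression for $T$. The second follows from $\delta(r_1-r_2)=r\,\delta(\mathbf R\cdot\mathbf u)$ and $|\mathbf e_1-\mathbf e_2|=|\mathbf u|/r$ on this surface. ∎

### 3.5 High Harmonics

**Theorem 3.** *Harmonic $m$ contains no function with $\Delta<\lambda$ if $|m|\ge4$, or if $|m|\ge2$ and $\alpha\le2$.*

**Proof.** Let $m>0$ and $f\in\mathcal C$. We can write $m=\ell_1+\ell_2$ with integers $\ell_i\ge\max(1,s)$. Expand
$$\|F_\ell^++a(r_1)f_\ell\|^2+\|F_\ell^-+a(r_1)f_{\ell+1}\|^2\ge0.$$
The cross terms that couple $f_\ell$ to $f_{\ell+1}$ form a total derivative in $r_2$. Hence
$$\tfrac12\sum_\pm\|F_\ell^\pm\|^2\ge\frac\lambda2\big(\|f_\ell\|^2+\|f_{\ell+1}\|^2\big)+\int\frac{a(r_1)}{r_1}\big(c_\ell|f_\ell|^2-(c_\ell+1)|f_{\ell+1}|^2\big).$$
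For $\ell\ge\ell_1$, we have $c_\ell=\ell-s$, and the last terms telescope. For $\ell<\ell_1$, we use the same inequality with the two points exchanged. Adding up gives
$$Q\ge\int\Big[(\ell_1-s)\frac{a(r_1)}{r_1}+(\ell_2-s)\frac{a(r_2)}{r_2}\Big]|f_{\ell_1}|^2\ge0.\qquad∎$$

## 4 An Application to Complex Cells

### 4.1 The Windowed Energy Model

Take a window $\omega\in C_c^\infty(D)$ and an even $v\in C_c^\infty(\mathbb R^2)$, both nonzero. For large $\kappa$, the kernel
$$g_\kappa=\nabla_{\mathbf r_1}^2\nabla_{\mathbf r_2}^2\big[\omega(\mathbf R)\,v(\kappa\mathbf u)\big]$$
is supported in $D\times D$. It describes a windowed energy model of range $1/\kappa$, in which the Laplacians remove the mean luminance. Its whitened form is proportional to $(k_1k_2)^{2-s}\hat\omega(\mathbf K)\,\hat v((\mathbf k_1-\mathbf k_2)/2\kappa)$.

By dominated convergence, $\Delta\to\|\nabla\omega\|^2/\|\omega\|^2$ as $\kappa\to\infty$. The infimum of this limit over all windows is $\lambda$. The next theorem shows that this value can be approached at fine scales in only one way.

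**Theorem 4.** *The essential spectrum of $\mathcal D$ begins at $\lambda$. Let $\psi_n$ be unit vectors that tend weakly to zero, with $\limsup\Delta(\psi_n)\le\lambda$, and let $\Psi_n$ be their inverse Fourier transforms. Then $\|1_{k_1<\kappa}\psi_n\|\to0$ for every $\kappa$, and there are functions $v_n$ such that*
$$\big\|\Psi_n-\phi(|\mathbf R|)1_D(\mathbf R)\,v_n(\mathbf u)\big\|\to0.$$

**Proof.** By equation 3.4, multiplication by $1_{k<\kappa'}$ is Hilbert–Schmidt on $\mathcal H$. Thus $1_{k_1,k_2<\kappa'}\psi_n\to0$. The region $k_1<\kappa$, $k_2>\kappa'$ carries a mass of at most $C/(\kappa'-\kappa)^2$, so $1_{k_1<\kappa}\psi_n\to0$. It follows that $(\mathsf C\otimes1)\psi_n\to0$ for every compact operator $\mathsf C$ defined on $\mathcal H$.

One such operator restricts the inverse Fourier transform to $|\mathbf r|>1+\delta$. Indeed, write an element of $\mathcal H$ as $k^{-s}\hat g$ and split it with a smooth frequency cutoff. The low-frequency part is compact, as above. The other part is the convolution of $g$, which is bounded in $H^{-2}$ and supported in $\bar D$, with a kernel that is of Schwartz class away from the origin.

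The mass of $\Psi_n$ on $|\mathbf R|>1+\delta$ therefore tends to zero. Hence the expectation of $-\nabla_{\mathbf R}^2+M1_{|\mathbf R|>1+\delta}$ in $\Psi_n$ is $\Delta(\psi_n)+o(1)$. As $M\to\infty$ and then $\delta\to0$, the two lowest eigenvalues of this operator on $L^2(\mathbb R^2)$ tend to $\lambda$ and $j_{1,1}^2>\lambda$, and its ground state tends to a multiple of $\phi1_D$. This gives the asserted form of $\Psi_n$ and shows that $\Delta(\psi_n)\to\lambda$.

The essential spectrum thus cannot begin below $\lambda$. It cannot begin above $\lambda$, because the normalized energy models tend weakly to zero. ∎

### 4.2 Functions That Are Slower Than the Energy Model

Define
$$\gamma_m(\tau)=2\left|\frac{\Gamma\big(\frac{2|m|+3}4+\frac{i\tau}2\big)}{\Gamma\big(\frac{2|m|+1}4+\frac{i\tau}2\big)}\right|^2,\qquad\alpha_m=\gamma_m(0).\tag{4.1}$$
The product formula for $\Gamma$ shows that $\gamma_m$ increases strictly with $|\tau|$, and Stirling's formula shows that it is unbounded. We have $\alpha_0\approx0.228$ and $\alpha_2=9\alpha_0\approx2.056$. For $\alpha>\alpha_m$, let $q_m$ be the positive solution of $\gamma_m(q_m)=\alpha$. Otherwise let $q_m=0$.

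Let $n_m(\epsilon)$ count the eigenvalues of $\mathcal D$ below $\lambda-\epsilon$ in harmonic $m$, with multiplicity. Our main result is the following.

**Theorem 5.** *Under the assumptions of section 3.1:*

1. *The harmonics other than $0$ and $\pm2$ together contain only finitely many eigenvalues below $\lambda$.*
2. *Harmonic $m\in\{0,\pm2\}$ contains finitely many eigenvalues below $\lambda$ if $\alpha<\alpha_m$, and infinitely many if $\alpha>\alpha_m$.*
3. *For $m\in\{0,\pm2\}$,*
$$\lim_{\epsilon\to0}\frac{n_m(\epsilon)}{\ln(1/\epsilon)}=\frac{q_m}\pi.\tag{4.2}$$

For $\alpha>\alpha_m$, the $n$th $\Delta$-value in harmonic $m$ therefore satisfies $(\lambda-\Delta_n)^{1/n}\to e^{-\pi/q_m}$. Summed over all harmonics, the limit in equation 4.2 is $(q_0+2q_2)/\pi$.

The proof reduces the problem to translation-invariant kernels. Fix $m\ge0$. Let $\mathcal V_\rho$ be the space of even functions $v\in L^2(\mathbb R^2)$ that have angular dependence $e^{im\arg\mathbf u}$ and vanish for $|\mathbf u|>\rho$. For odd $m$, this space is $\{0\}$. Put
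$$X(v)=\int|\mathbf u|\,|v|^2\,d^2u,\qquad P(v)=\int\frac{|\hat v|^2}{k}\,d^2k.\tag{4.3}$$
Write $v=(2\pi)^{-1/2}|\mathbf u|^{-3/2}B(y)e^{im\arg\mathbf u}$ with $y=-\ln|\mathbf u|$, and $\hat v=h(k)e^{im\varphi}$. For $B\in C_c^\infty$, the Mellin transform of $J_m$ gives
$$\tilde h(z):=\int_0^\infty h(k)k^z\,dk=\frac{i^{-m}2^z}{\sqrt{2\pi}}\,\frac{\Gamma(\frac{m+1+z}2)}{\Gamma(\frac{m+1-z}2)}\int B(y)e^{(z+1/2)y}\,dy\tag{4.4}$$
for $\operatorname{Re}z>-1$. Plancherel's theorem on $\operatorname{Re}z=-1/2$ and a density argument yield
$$X=\|B\|^2,\qquad P=\int\frac{|\hat B(\tau)|^2}{\gamma_m(\tau)}\,d\tau\le\frac X{\alpha_m},\qquad\|v\|^2=\int e^y|B|^2\,dy.\tag{4.5}$$
With position and frequency exchanged, $X-\alpha P$ is the form of the massless relativistic Coulomb operator. Its diagonalization and the constants $\alpha_m$ are known (Herbst, 1977; Yafaev, 1999; Morozov & Müller, 2016). What we have to show is that this form governs SFA. That is the content of the next two lemmas, which are proved in the appendix.

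**Lemma 1.** *For every $\eta>0$, there are a subspace $\mathcal C'\subset\mathcal C$ of finite codimension, a linear map $f\mapsto v\in\mathcal V_1$, and a constant $c>0$ such that every $f\in\mathcal C'$ with $Q(f)<0$ satisfies*
$$Q(f)\ge2I\big[(1-\eta)X(v)-\alpha P(v)\big],\qquad\|f\|^2\ge c\|v\|^2.$$

**Lemma 2.** *Let $m$ be even. For every $\eta>0$, there are $\rho,C>0$ and a subspace $\mathcal V'\subset\mathcal V_\rho$ of finite codimension with the following property. The $v\in\mathcal V'$ with $B\in C_c^\infty$ can be mapped linearly to functions $f$ of harmonic $m$ in the form domain such that*
$$Q(f)\le2I\big[X(v)-\alpha P(v)\big]+\eta\|B\|_{H^3}^2,\qquad\|f\|^2\le C\|v\|^2.$$

We also use a theorem of Landau and Widom (1980). For fixed $q>0$ and $0<c<1$, the form $\int_{-q}^q|\hat B|^2$ on $L^2(0,L)$ has $qL/\pi+O(\ln L)$ eigenvalues above $c$ as $L\to\infty$.

**Proof of Theorem 5.** The number $n_m(\epsilon)$ is the largest dimension of a space on whose nonzero elements $Q<-\epsilon\|f\|^2$. The space may be taken in $\mathcal C$ or in the whole form domain.

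*Finiteness.* Suppose that $m$ is odd or that $\alpha<\alpha_m$. By equation 4.5, the lower bound for $Q$ in lemma 1 is then nonnegative for small $\eta$. Hence $Q\ge0$ on $\mathcal C'$, and $n_m(\epsilon)$ is at most the codimension of $\mathcal C'$. Together with theorem 3, this proves all statements of finiteness.

*Upper bound.* Let $m$ be even and $q>q_m$. Choose $0<\eta<1/2$ such that $\alpha/\gamma_m(\tau)\le1-2\eta$ for $|\tau|>q$. Intersect a subspace of $\mathcal C$ on which $Q<-\epsilon\|f\|^2$ with $\mathcal C'$. On the intersection, lemma 1 shows that $f\mapsto B$ is injective and that
$$\eta\|B\|^2+\frac{c\epsilon}{2I}\int_0^\infty e^y|B|^2\,dy\le\frac\alpha{\alpha_m}\int_{-q}^q|\hat B|^2\,d\tau.$$
The band $[-q,q]$ thus contains at least a fixed fraction $\mu>0$ of the mass of $B$. For $L=\ln(1/\epsilon)+C$ with $C$ large, at most the fraction $\mu/4$ lies beyond $y=L$. Truncation to $[0,L]$ is therefore injective, and it leaves at least the fraction $\mu/4$ in the band. The Landau–Widom theorem gives $n_m(\epsilon)\le qL/\pi+O(\ln L)$.

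*Lower bound.* Let $0<q<q_m$, so that $\alpha/\gamma_m\ge1+3\eta_0$ on $[-q,q]$ for some $\eta_0>0$. Take the span of the Landau–Widom eigenfunctions whose eigenvalues exceed a fixed level close to 1. Convolve it with a fixed mollifier whose Fourier multiplier is close to 1 on the band. This yields a subspace of $C_c^\infty(-1,L+1)$ of dimension $qL/\pi+O(\ln L)$ on which
$$\alpha P\ge(1+2\eta_0)X,\qquad\|B\|_{H^3}^2\le C_0X,$$
with $C_0$ independent of $L$.

Both inequalities are invariant under shifts in $y$. Apply lemma 2 with $\eta=2I\eta_0/C_0$, shift the subspace into $\mathcal V_\rho$, and intersect it with $\mathcal V'$. This loses a bounded number of dimensions and gives
$$Q(f)\le-2I\eta_0X,\qquad\|f\|^2\le Ce^LX.$$
In particular, $v\mapsto f$ is injective. For $L=\ln(1/\epsilon)-C'$ with $C'$ large, we have $Q<-\epsilon\|f\|^2$, so $n_m(\epsilon)\ge qL/\pi-O(\ln L)$.

Letting $q\to q_m$ in both bounds completes the proof. ∎

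### 4.3 An Intuition for the Critical Exponents

The two forms have a simple heuristic meaning. A kernel that compares points at distance $|\mathbf u|$ needs both of them inside the aperture, so its window is narrower by an amount proportional to $|\mathbf u|$. This is the cost $X$. On the other hand, a correlated image can be extrapolated beyond the rim over a fraction of a wavelength, which widens the window. This is the gain $\alpha P$.

Cost and gain both scale like a length. If the gain wins at one small scale, it therefore wins at all smaller scales, and each further factor $e^{\pi/q_m}$ in scale makes room for one more decorrelated function.

## 5 Discussion

For the stimuli studied here, a finite aperture makes the slow features depend on the image statistics, although these statistics are translation invariant. This does not contradict Sprekeler and Wiskott (2011). Their argument requires the transformations to map the function space into itself, and translations do not preserve the functions of a patch.

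### 5.1 The Boundary Condition

Theorem 4 applies to every infinite family in theorem 5. Along such a family, the whitened kernel approaches a translation-invariant kernel times a window that vanishes on the rim. In this asymptotic sense, both the translation invariance assumed by Sprekeler and Wiskott and the boundary condition they proposed follow from the objective.

Unwhitened filters need not vanish on the rim. For $\alpha=2$, theorem 1 and the relation $k\mathsf H_0f=-\mathsf H_1f'$ show that $J_1(\sqrt\lambda\,r)\cos\theta$ is a slowest linear filter, and this filter is nonzero at $r=1$.

### 5.2 Predictions

The exponent of natural images lies close to the second transition. For $\alpha=2$, infinitely many rotation-invariant quadratic features are slower than every linear function. Here $q_0\approx2.07$, so their distances to $\lambda$ shrink by an asymptotic average factor of about 4.6 per feature. The harmonics $\pm2$, which carry the simplest orientation tuning, contain no eigenvalue below $\lambda$ for $\alpha\le2$, at most finitely many for $2<\alpha<\alpha_2$, and infinitely many for $\alpha_2<\alpha<3$.

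These statements concern unlimited resolution. The intuition of section 4.3 suggests that a simulation resolves a number of these features that grows only logarithmically with the number of pixels. The coarse patches of Berkes and Wiskott (2005) should therefore show at most the beginning of a family.

### 5.3 Future Work

We have determined the exponential rate of the $\Delta$-values, but have not shown that successive ratios converge. We also expect, but have not proved, that the preferred spatial frequencies grow at the reciprocal rate. At a critical exponent itself, theorem 5 gives only $n_m(\epsilon)=o(\ln(1/\epsilon))$.

An independent rotation about the center with zero mean velocity adds a multiple of $m^2$ to all $\Delta$-values in harmonic $m$. The results then hold in each harmonic with a shifted threshold. Zoom, other apertures, and nongaussian images require new arguments.

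## Appendix A: Derivation of the Reduced Problem

Fix $m\ge0$. Constants $C$ depend only on $\alpha$ and $m$, and further dependences are shown as subscripts. Let $\Pi$ project onto the channels in $\Lambda=\{-1,\dots,m+1\}$, and put
$$G=\int\Phi\,|\Pi w|^2,\qquad N=S+T+G,\qquad\Omega_\delta=\{\delta<r_1,r_2<1-\delta\}.$$
On $[0,1]$, the function $|\phi'|/r$ lies between two positive constants, $\phi$ is comparable to $1-r$, and $p$ is Lipschitz. In particular, $|W|\le CG$, and the same bound holds for the parts of $W$ and $G$ outside $\Omega_\delta$.

### A.1 Four Estimates

**Lemma 3.** *For $f\in\mathcal C$:*

- (a) $\||\mathbf u|w\|^2\le CN$.
- (b) $\|\Pi w\|^2\le CN$.
- (c) *The part of $G$ outside $\Omega_\delta$ is at most $C\sqrt\delta\,N$.*
- (d) $\int_{\Omega_\delta}|\nabla_{\mathbf R}w|^2\le C_\delta N$.

**Proof.** (a) Use equation 3.12 with $a_i=a(r_i)/2$, and write $\mathbf A_i=a(r_i)\mathbf e_i$. Then
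$$\nabla_{\mathbf R}\cdot\mathbf A-|\mathbf A|^2=\lambda+\tfrac14|\mathbf A_1-\mathbf A_2|^2.$$
The function $a(r)/r=\sum_n2\lambda/(j_{0,n}^2-\lambda r^2)$ increases, so the last sum in equation 3.12 is at most $CG$. Hence
$$\tfrac14\int|\mathbf A_1-\mathbf A_2|^2|f|^2\le Q+CG\le CN.$$
For $r_2\le r_1$, we have $\mathbf A_1-\mathbf A_2=(a(r)/r)(\mathbf r_1-t\mathbf r_2)$ with $0\le t\le1$. Moreover, $|\mathbf u|\le|\mathbf r_1-t\mathbf r_2|+(1-t)r_2\le2|\mathbf r_1-t\mathbf r_2|$. Thus $|\mathbf u|\le C\Phi|\mathbf A_1-\mathbf A_2|$, and the case $r_1\le r_2$ is symmetric.

(b) The region $r\le3/4$ is controlled by $G$, and the region $|r_1-r_2|\ge1/4$ by (a). In the remaining region, $r_1,r_2>1/2$. Let $\ell,\ell+1\in\Lambda$. The difference $w_\ell-w_{\ell+1}$ is a channel of $(e^{i\theta_1}-e^{i\theta_2})w$, so it is controlled there by (a). For the sum $\sigma=w_\ell+w_{\ell+1}$, equation 3.7 gives
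$$(\partial_1+\partial_2)\sigma=F_\ell^+[w]+F_\ell^-[w]+O(|w_\ell|+|w_{\ell+1}|).$$
On each segment $r_1-r_2=\text{const}$, apply Hardy's inequality
$$\int_0^{1/4}|\sigma|^2dt\le C\int_0^{1/4}t^2\big(|\sigma'|^2+|\sigma|^2\big)dt,\qquad t=1-r.$$
The squared norm of $\sigma$ in this region is then at most $C(S+G)$.

(c) Let $\ell,\ell+1\in\Lambda$. By the product rule and (b), $\|F_\ell^\pm[f]\|^2\le CN$. Up to phases, the Hankel transforms of $F_\ell^\pm[f]$ are $k_1\psi_\ell+k_2\psi_{\ell+1}$ and $k_1\psi_{\ell+1}+k_2\psi_\ell$. Eliminating either channel shows that
$$\|(1+|k_1-k_2|)\psi_\ell\|^2\le CN\qquad(\ell\in\Lambda).$$
We use Plancherel's theorem in the second variable and the Cauchy–Schwarz inequality in the first. By equation 3.4,
$$r_1\int|f_\ell|^2r_2\,dr_2\le CN\sup_{k_2}\int_0^\infty\frac{k_1r_1J_{\nu_\ell}(k_1r_1)^2}{(1+|k_1-k_2|)^2}\,dk_1\le CN.$$
The same holds with the variables exchanged, so $\|1_{\min(r_1,r_2)<\delta}\Pi f\|^2\le C\delta N$. Since $\Phi|\Pi w|^2=|\Pi f||\Pi w|$, this region contributes at most $C\sqrt\delta N$ to $G$, by (b). The region $r>1-\delta$ contributes at most $C\delta N$, again by (b).

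(d) We have to bound the terms of $F_\ell^\pm[w]$ that contain $b$. For $-1\le\ell\le m$, they are controlled on $\Omega_\delta$ by (b). For all other $\ell$, we have $b_{\ell'}=-b_\ell$. The terms are then $\pm s$ times the channels of $(e^{\pm i\theta_1}/r_1-e^{\pm i\theta_2}/r_2)w$. This function has modulus $|\mathbf u||w|/(r_1r_2)$, so (a) applies. ∎

### A.2 Channels of Translation-Invariant Kernels

Let $m$ be even and $v\in\mathcal V_\delta$, with $\hat v=h(k)e^{im\varphi}$. For orders $\nu,\nu'>-1/2$ that differ by an even integer, put
$$Y_{\nu,\nu'}(r_1,r_2)=2\pi\,i^{\nu-\nu'}\int_0^\infty h(k)J_\nu(kr_1)J_{\nu'}(kr_2)\,k\,dk.\tag{A.1}$$
The Bessel expansion of plane waves shows that the channels of $v(\mathbf r_1-\mathbf r_2)$ are $Y_{|\ell|,|m-\ell|}$. Plancherel's theorem gives
$$\int_0^\infty|Y_{\nu,\nu'}|^2r_2\,dr_2=4\pi^2\int_0^\infty|h|^2J_\nu(kr_1)^2\,k\,dk\le C_\nu P(v)/r_1.\tag{A.2}$$

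The line integrals $V(\xi)=\int v(\xi,t)\,dt=2\int_0^\infty h(k)\cos k\xi\,dk$ vanish for $|\xi|>\delta$ and satisfy $\int|V|^2=2P$. Put
$$Z=V(r_1-r_2)/\sqrt{r_1r_2},$$
so that $\|Z\|^2\le2P$ on $[0,1]^2$. If every $w_\ell$ is replaced by $Z$, the part of $W$ in $\Omega_\delta$ becomes
$$\alpha\int|V(\xi)|^2\int_{\delta+|\xi|}^{1-\delta}p(r)\,dr\,d\xi=2\alpha\big(I+O(\delta)\big)P(v).\tag{A.3}$$

**Lemma 4.** *The map $v\mapsto Y_{\nu,\nu'}-Z$ is compact from $\mathcal V_\delta$, with norm $P^{1/2}$, to $L^2(\Omega_\delta)$.*

**Proof.** On $\Omega_\delta$, the asymptotics of the Bessel functions give
$$2\pi i^{\nu-\nu'}kJ_\nu(kr_1)J_{\nu'}(kr_2)=\frac{2\cos k(r_1-r_2)+2\cos(k(r_1+r_2)+c)}{\sqrt{r_1r_2}}+O\Big(\frac1{1+k}\Big)$$
with a constant phase $c$. The first cosine produces $Z$. The remainder is a Hilbert–Schmidt kernel acting on $h\in L^2(dk)$, and $P=2\pi\int|h|^2dk$. The second cosine produces a combination of $V$ and its Hilbert transform, evaluated at $r_1+r_2>2\delta$. There $V$ vanishes, and its Hilbert transform is given by a bounded kernel, which is again Hilbert–Schmidt. ∎

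We will use the fact that a compact map has arbitrarily small norm on a suitable subspace of finite codimension.

### A.3 Proof of Lemma 1

Let $\delta$ be small, $\rho\le\delta/4$, and $\mathcal A=\{\delta/2<|\mathbf R|<1-\delta/2\}$. For $|\mathbf u|<\rho$, let $v(\mathbf u)$ be the average of $w$ over $\mathbf R\in\mathcal A$, and let $v=0$ otherwise. The points involved lie in $\Omega_{\delta/4}$. Hence $v\in\mathcal V_\rho$ and $\|v\|\le C_\delta\|f\|$.

Put $\chi=w-v(\mathbf u)$. The Poincaré inequality on $\mathcal A$ and lemma 3(d) give
$$\int_{|\mathbf u|<\rho}\|\chi(\cdot,\mathbf u)\|^2_{H^1(\mathcal A)}\,d^2u\le C_\delta N,\tag{A.4}$$
with $C_\delta$ independent of $\rho$.

*The term $T$.* Let $T'$ be the part of the second expression in equation 3.10 with $|\mathbf u|<\rho$ and $\mathbf R\in\mathcal A$. The trace theorem and equation A.4 give $T'[\chi]\le C_\delta\rho N$. We fix $\rho$ so that this is at most $\delta N$. Moreover, $T'[v]=2(I+O(\delta))X(v)$ and $T'[w]\le T\le N$. The triangle inequality now yields
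$$\alpha_mP(v)\le X(v)\le CN,\qquad T\ge2IX(v)-C\sqrt\delta\,N.\tag{A.5}$$

*The term $W$.* On $\Omega_{3\delta/4}$, both $\chi$ and $\nabla_{\mathbf R}\chi$ have squared norm at most $C_{\delta,\rho}N$. For $|\mathbf u|<\rho$, this follows from equation A.4, and elsewhere from lemma 3(a) and (d). Multiply $\chi$ by a smooth function of $(r_1,r_2)$ that equals 1 on $\Omega_\delta$ and is supported in $\Omega_{3\delta/4}$. Call the product $\chi'$.

The average of $(1+|\mathbf K|^2)^{-1}$ over the angles $\varphi_1,\varphi_2$ is
$$\big[(1+(k_1-k_2)^2)(1+(k_1+k_2)^2)\big]^{-1/2}.$$
The Cauchy–Schwarz inequality in these angles therefore gives
$$\|\Pi\chi'\|^2_{H^{1/2}(\mathbb R^4)}\le C\big(\|\chi'\|^2+\|\nabla_{\mathbf R}\chi'\|^2\big).$$
This is the mechanism of velocity averaging (Golse, Lions, Perthame, & Sentis, 1988). By Rellich's theorem, $f\mapsto\Pi\chi$ is compact from $\mathcal C$, with norm $N^{1/2}$, to $L^2(\Omega_\delta)$.

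Together with lemma 4 and equation A.5, this provides a subspace $\mathcal C'$ of finite codimension on which
$$\sum_{\ell\in\Lambda}\|w_\ell-Z\|^2_{L^2(\Omega_\delta)}\le\delta N.$$
For odd $m$, this holds with $v=Z=0$. Equation A.3 and lemma 3(c) then give
$$W\le2I\alpha P(v)+C\sqrt\delta\,N,\qquad G\le CP(v)+C\sqrt\delta\,N.\tag{A.6}$$

*Conclusion.* If $Q<0$, then $S+T<W\le CG$, so $N\le CG$. The constants $C$ do not depend on $\delta$. For small $\delta$, equation A.6 therefore implies $N\le CP(v)\le CX(v)$. By equations A.5 and A.6,
$$Q\ge T-W\ge2I(X-\alpha P)-C\sqrt\delta\,X.$$
Choosing $\delta$ small enough proves the lemma. ∎

### A.4 Proof of Lemma 2

Take $\rho=\delta$ small and $v\in\mathcal V_\delta$ with $B\in C_c^\infty$. Then $h$ is smooth and rapidly decreasing. Define
$$w_\ell=Y_{\nu_\ell,\nu_{m-\ell}},\qquad f=\Phi w.$$
This $f$ is symmetric. By the recurrences $(\partial_r\mp\nu/r)J_\nu(kr)=\mp kJ_{\nu\pm1}(kr)$, the two terms of each $F_\ell^\pm[w]$ cancel. Hence $S=0$.

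The truncations of $f$ to $|\ell-m/2|\le n$ lie in $\mathcal C$. For $\nu\ge0$, we have $|J_\nu(t)|\le\min\{1,(t/2)^\nu/\Gamma(\nu+1)\}$. The channels of $w$ and the two terms of $F^\pm_\ell[w]$ thus decay uniformly, faster than any power of $|\ell|$. It follows that $f$ lies in the form domain and that $Q=T-W$ by theorem 2. Summing the identity in equation A.2 with the help of equation 3.4 gives
$$\|f\|^2\le C(\|v\|^2+P)\le C\|v\|^2.$$

*The term $W$.* By equation A.2 and its counterpart in $r_2$, the part of $W$ outside $\Omega_\delta$ is $O(\delta)P$. By lemma 4, there is a subspace $\mathcal V'$ of finite codimension on which $\sum_{\ell\in\Lambda}\|w_\ell-Z\|^2_{L^2(\Omega_\delta)}\le\delta^2P$. On this subspace, equation A.3 gives
$$W\ge2I\alpha P-C\delta P.\tag{A.7}$$

*The term $T$.* The second expression in equation 3.10 gives $T[v]\le2(I+C\delta)X$. It remains to bound $T[\zeta]$ for $\zeta=w-v(\mathbf u)$.

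For an integer $j$ and $0<\operatorname{Re}z<2\mu+1$, the Weber–Schafheitlin integral (Watson, 1944, section 13.41) states that
$$M_{\mu,j}(z):=(-1)^j\int_0^\infty J_{\mu+j}(t)J_{\mu-j}(t)\,t^{-z}dt=\frac{(-1)^j2^{-z}\Gamma(z)}{\Gamma(\frac{1+z}2+j)\Gamma(\frac{1+z}2-j)}\,\Theta_z(\mu),$$
where $\Theta_z(\mu)=\Gamma(\mu+\frac{1-z}2)/\Gamma(\mu+\frac{1+z}2)$. All orders that occur exceed $-1/2$, so this strip is not empty. On a vertical line in it, Mellin inversion gives
$$Y_{\mu+j,\mu-j}(r,r)=-i\int\tilde h(z)\,M_{\mu,j}(z)\,r^{z-1}\,dz.$$

The only pole of $M_{\mu,j}$ in $-1<\operatorname{Re}z<2\mu+1$ is at $z=0$. Its residue is $1/\pi$ for all $\mu$ and $j$, so it cancels in each channel of $\zeta$. Since $M_{\mu,j}$ grows polynomially on vertical lines and $\tilde h$ decreases rapidly, we may shift the contour:
$$(\zeta_\ell-\zeta_{\ell+1})(r,r)=-i\int_{\operatorname{Re}z=-3/4}\tilde h(z)\,D_\ell(z)\,r^{z-1}\,dz.$$
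Here $D_\ell$ is a signed sum of four functions $M_{\mu,j}$.

On this line, Stirling's formula shows that the factor in front of $\Theta_z$ is bounded for each $j$, and that $|\Theta_z(\mu)|\le C(1+\mu+|z|)^{3/4}$. For $\mu\ge1$, the first two derivatives of $\ln\Theta_z(\mu)$ with respect to $\mu$ are $O(|z|/\mu)$ and $O(|z|/\mu^2)$. This holds because they are differences of polygamma functions at two points that differ by $z$ and have real part at least $\mu$. Hence $|\Theta_z''(\mu)|\le C|z|^3\mu^{-5/4}$.

For large $|\ell|$, the four terms of $D_\ell$ share the value $|j|=m/2$. They form a second difference in $\mu$, with steps $1$ and $s$, at $\mu=|\ell|+O(1)$. Treating the finitely many other $\ell$ by the bound on $\Theta_z$ itself, we obtain
$$|D_\ell(z)|\le C|z|^3(1+|\ell|)^{-5/4},\qquad\sum_\ell|D_\ell(z)|^2\le C|z|^6.$$

We now use $pr^3\le Cr^{5/2}$ in the first expression for $T$ and apply Plancherel's theorem for the Mellin transform. The ratio of gamma functions in equation 4.4 is bounded on $\operatorname{Re}z=-3/4$, and $B$ is supported in $y\ge\ln(1/\delta)$. Therefore
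$$T[\zeta]\le C\int_{\operatorname{Re}z=-3/4}|z|^6|\tilde h(z)|^2\,|dz|\le C\|e^{-y/4}B\|_{H^3}^2\le C\sqrt\delta\,\|B\|_{H^3}^2.$$
With the triangle inequality for $T^{1/2}$ and equation A.7, this gives
$$Q\le2I(X-\alpha P)+C\delta^{1/4}\|B\|^2_{H^3}.$$
Choosing $\delta$ small enough proves the lemma. ∎
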